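# SIMULATION BUDGETS FOR HAUSDORFF RECOVERY OF THE PARETO SET IN GENERIC SMOOTH MULTI-OBJECTIVE PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the number of simulation replications needed to recover the global Pareto set of $d$ possibly nonconvex objectives on a $q$-dimensional box to Hausdorff distance $\varepsilon$. We give an algorithm that requires only a sub-Gaussian noise bound and Lipschitz bounds on the objectives and their gradients. It is *sound*: on every such problem, with high probability, each returned point has objective values within $\varepsilon$ of the Pareto set. For any $\eta>0$, it attains Hausdorff error $\varepsilon$ with $O(\varepsilon^{-(d+2)-\eta})$ expected replications on almost every smooth problem. Here "almost every" refers to Lebesgue measure on any finite-dimensional space of smooth objectives containing the quadratics. Conversely, suppose that $q\ge d-1$, the noise is independent Gaussian, and some objective has an interior global minimizer. Then on almost every problem, every sound algorithm needs $\Omega(\varepsilon^{-(d+2)})$ replications. Under these conditions the optimal exponent is exactly $d+2$, whereas for nonadaptive designs it is $q+4$.

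## 1 INTRODUCTION

Consider the multi-objective simulation optimization (MOSO) problem

$$\text{minimize}\quad f(x)=(f_1(x),\ldots,f_d(x))\quad\text{s.t.}\quad x\in\mathcal X:=[0,1]^q,$$

in which $d\ge2$ and $f$ is observed one point at a time, with stochastic error. A feasible point $x$ is *efficient* if no feasible $x'$ satisfies $f(x')\leqq f(x)$ and $f(x')\ne f(x)$. The image of the efficient points is the Pareto set $\mathcal P=\mathcal P(f)$. An algorithm expends $N$ replications and returns a finite set $\hat{\mathcal E}\subset\mathcal X$, which we assess by the Hausdorff distance $\mathbb H(\mathcal P,f(\hat{\mathcal E}))$.

Hunter and Ondes (2023) compare four performance indicators for this problem. Among them, only the Hausdorff distance penalizes an algorithm for returning dominated points. They report that no upper bound on its deterministic and stochastic error terms is known in general, and they analyze a one-sided indicator instead. We return to the Hausdorff distance and ask: *how large a budget does Hausdorff accuracy require, and where should it be spent?*

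### 1.1 Challenges in Analyzing the Hausdorff Distance

Two challenges arise.

C.1 The Pareto set is discontinuous in $f$. For $f(x)=(ax_1,x_1)$, it is a single point when $a>0$ and a whole segment when $a<0$. Thus no budget suffices uniformly, even over linear problems.

C.2 Near a point where one objective receives zero weight in the optimality conditions, an objective error of order $\varepsilon^2$ can move the Pareto set by order $\varepsilon$. We informally call these points the *rim*. Estimating $f$ to this accuracy everywhere is expensive, and the location of the rim is unknown.

Earlier work either imposes structure or uses a different indicator. For deterministic bi-objective convex quadratics, Ondes and Hunter (2023) bound the Hausdorff error of a design with dispersion $t$ by $O(\sqrt t)$. For Lipschitz problems, Hunter and Ondes (2023) bound a modified coverage error under an assumption that excludes weakly Pareto points. Ondes (2024) and Ondes and Hunter (2025) obtain rates for equal allocation on space-filling designs under indicators chosen for tractability.

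In the bandit literature, Auer et al. (2016) and Zuluaga et al. (2016) treat finite feasible sets. Nika et al. (2025) treat continuous ones under a Gaussian process prior, with bounds in terms of information gain or the dimension of the feasible set. These papers measure accuracy by additive $\varepsilon$-dominance, which permits returned points far from $\mathcal P$. We know of no earlier matching upper and lower budget exponents for the Hausdorff distance on continuous nonconvex problems.

### 1.2 Summary of Contributions

We work with objectives whose values and gradients have known Lipschitz constants. We require algorithms to be *sound*, meaning that on every such problem they are unlikely to return a point far from $\mathcal P$. Our results hold for almost every smooth problem, in the sense of §2.2.

1. One sound algorithm attains Hausdorff error $\varepsilon$ with budget $O(\varepsilon^{-(d+2)-\eta})$, for any $\eta>0$ and all $q$ and $d$ (Theorem 1). The objectives may be multimodal, the Pareto set may be disconnected, and efficient points may lie on the boundary of $\mathcal X$.
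2. If $q\ge d-1$, the noise is Gaussian, and some objective has an interior global minimizer, then the exponent $d+2$ is optimal (Theorem 2). The lower bound applies to each problem individually, even to a sound algorithm tailored to that problem. For polynomial objectives, the bounds match up to logarithms.
3. Under the same conditions, the exponent for nonadaptive designs, including low-dispersion designs, is $q+4$ (Corollary 1).

The exponent has a geometric meaning. The rim has dimension $d-2$, so it occupies about $\varepsilon^{-(d-2)}$ cells of width $\varepsilon$, and each cell needs $\varepsilon^{-4}$ replications. The work lies in showing that nothing else costs more. In particular, global bi-objective optimization has the same exponent, four, as locating one nondegenerate minimizer under second-order smoothness (cf. Chen 1988; Polyak and Tsybakov 1990).

We borrow several ideas. Bounded trade-offs and dilated cones are classical (Henig 1982; Steuer and Choo 1983), and Lemma 2 uses the argument of Ekeland (1974). Lemma 3 is a quantitative counterpart of regularity results for semialgebraic set-valued maps (Daniilidis and Pang 2011; Daniilidis and Drusvyatskiy 2017). The passage from polynomials to smooth functions follows Yomdin (1983). Hierarchical refinement appears in Dellnitz et al. (2005) and Bubeck et al. (2011), and the distance-to-span estimate in Lemma 4 is standard in smoothed analysis (Sankar et al. 2006).

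After preliminaries in §2, we study the geometry in §3, the algorithm in §4, and lower bounds in §5. We conclude in §6.

## 2 PRELIMINARIES

### 2.1 Notation and Terminology

Unmarked norms are maximum norms, and $B(x,r)$ is the closed ball. For $z\in\mathbb R^d$, let $\bar z$ be the mean of its coordinates and $\min z$ the smallest coordinate. If $\min z\ge-a$ with $a\ge0$, then $0\le z_k+a\le d(\bar z+a)$ for each $k$, so

$$\|z\|\le\max\{a,\ d(\bar z+a)\}.\tag{1}$$

Let $\operatorname{dist}(\mathcal A,\mathcal B):=\sup_{y\in\mathcal A}\inf_{y'\in\mathcal B}\|y-y'\|$ and $\mathbb H(\mathcal A,\mathcal B):=\max\{\operatorname{dist}(\mathcal A,\mathcal B),\operatorname{dist}(\mathcal B,\mathcal A)\}$. The definition gives $\operatorname{dist}(\mathcal A,\mathcal C)\le\operatorname{dist}(\mathcal A,\mathcal B)+\operatorname{dist}(\mathcal B,\mathcal C)$.

Let $\Delta$ be the probability simplex in $\mathbb R^d$. A vector $\lambda\in\Delta$ is a *multiplier* at $x$ if $\lambda\cdot\partial_if(x)=0$ for every $i$ with $0<x_i<1$. By Gordan's theorem, every efficient point has a multiplier.

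A *dyadic* number is one of $1,1/2,1/4,\ldots$. A *cell* of dyadic side $b$ is a closed cube $Q$ of the regular grid on $\mathcal X$ with spacing $b$. Its lowest corner is $x_Q$, and $I(Q)$ is the set of $i$ such that $0<x_i<1$ throughout $Q$.

The constants $c,C>0$ may change between occurrences. They may depend on $q$, $d$, and the problem, but never on the accuracy parameters $\varepsilon,h,b,s,\gamma$.

### 2.2 Assumptions

Let $L(f)$ be the smallest common Lipschitz constant of $f,\partial_1f,\ldots,\partial_qf$. We assume a bound on $L(f)$ is known and rescale it to one.

**Assumption 1** The objective belongs to $\mathcal F:=\{f\in C^1(\mathcal X,\mathbb R^d):L(f)\le1\}$.

**Assumption 2** A replication at $x$ returns $f(x)$ plus noise. Given the past, each coordinate of the noise is centered and sub-Gaussian with known variance proxy $\sigma^2>0$.

The *Gaussian oracle* is the case of independent $N(0,\sigma^2I_d)$ noise. Algorithms may be sequential and randomized, and they stop almost surely. Throughout, $0<\gamma\le1/4$.

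**Definition 1** An algorithm is *$(\varepsilon,\gamma)$-sound* if

$$\mathbb P_g\{\operatorname{dist}(g(\hat{\mathcal E}),\mathcal P(g))\le\varepsilon\}\ge1-\gamma\quad\text{for every }g\in\mathcal F.$$

It is *$(\varepsilon,\gamma)$-accurate on $f$* if $\mathbb P_f\{\mathbb H(\mathcal P(f),f(\hat{\mathcal E}))\le\varepsilon\}\ge1-\gamma$.

Soundness prevents an algorithm from guessing the answer for a particular $f$. In view of C.1, we seek accuracy on almost every problem in the following sense.

**Assumption 3** The space $V\subset C^\infty(\mathcal X)$ is a finite-dimensional linear space containing all polynomials of degree at most two.

"Almost every" (a.e.) $f$ refers to Lebesgue measure on $V^d$. Every smooth problem belongs to some such $V^d$. Our algorithm does not know $V$.

The last assumption is needed only for lower bounds.

**Assumption 4** We have $q\ge d-1$, and some $f_k$ has a global minimizer in $\operatorname{int}(\mathcal X)$.

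The second condition holds whenever the efficient set is interior, as Hunter and Ondes (2023) assume.

### 2.3 Standard Results

We use three known facts.

F.1 For each $m$ there is a $C$ with the following property. Let a subset of $\mathbb R$ be defined by a first-order formula over the reals with at most $m$ quantified variables and $m$ polynomial equations or inequalities, of degree at most $n\ge2$ and with arbitrary real coefficients. Then it is a union of at most $n^C$ points and intervals. This follows from effective quantifier elimination (Basu et al. 2006, Ch. 14).

F.2 If $f\in C^\infty(\mathcal X)$, then for every $r$, polynomials of degree at most $n$ approximate $f$ uniformly with error $O(n^{-r})$. Truncated Chebyshev series suffice.

F.3 Under the Gaussian oracle, let $X_1,\ldots,X_N$ be the sampled points. If an event determined by the output has probability at least $3/4$ under $f$ and at most $\gamma$ under $g$, then

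$$\mathrm E_f\sum_{j\le N}\|f(X_j)-g(X_j)\|_2^2\ge\frac{\sigma^2}{2}\log\frac1\gamma.$$

This follows from the chain rule and data processing for relative entropy, as in Kaufmann et al. (2016, Lemma 1), because the binary relative entropy satisfies $\mathrm{kl}(3/4,\gamma)\ge\frac14\log(1/\gamma)$.

## 3 PARETO POINTS WITH BOUNDED TRADE-OFFS

For $\alpha>-1$ and continuous $f$, define

$$m_\alpha(z):=\min z+\alpha\bar z,\qquad \mathcal W_\alpha(f):=\{y\in f(\mathcal X):m_\alpha(y-y')\le0\text{ for all }y'\in f(\mathcal X)\}.$$

The function $m_\alpha$ is superadditive and satisfies $m_\alpha(z)\le(1+\alpha)\bar z$. In particular, $m_\alpha(z)>0$ implies $\bar z>0$. Hence the compact sets $\mathcal W_\alpha(f)$ decrease in $\alpha$, and each contains the points of $f(\mathcal X)$ with smallest mean. For $h>0$,

$$\mathcal W_h(f)\subseteq\mathcal P(f)\subseteq\mathcal W_0(f).$$

Loosely speaking, $\mathcal W_h(f)$ consists of the Pareto points whose trade-offs are at most of order $1/h$. Our algorithm will cover this set. In §3.1 we locate the comparisons that make this difficult, and in §3.2 we bound the loss from covering only this set.

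### 3.1 Near Ties Occur Close to the Rim

The next lemma shows that if a point of $\mathcal W_h(f)$ is nearly dominated, then a rim point is nearby in the objective space. It replaces a global comparison by a condition that can be tested with gradients.

**Lemma 1** Let $f\in\mathcal F$, $h\in(0,1]$, and $\delta>0$. Suppose $y\in\mathcal W_h(f)$ and $y'\in f(\mathcal X)$ satisfy $\min(y-y')\ge-\delta$ and $\bar y-\bar y'\ge h$. Then $\|y-y'\|\le2d\delta/h$, and some $x''\in\mathcal X$ has a multiplier $\lambda$ such that

$$\min\lambda\le\delta/h,\qquad\|y-f(x'')\|\le4d\delta/h.$$

*Proof.* Let $z\in y-f(\mathcal X)$ satisfy $\min z\ge-a$, where $a\ge0$. Since $m_h(z)\le0$, we have $\bar z\le a/h$, and (1) gives

$$\|z\|\le2da/h.\tag{2}$$

This proves the first claim.

Set $\alpha:=2\delta/h$ and $\Phi(z):=\min z+\min\{\alpha\bar z,2\delta\}$. Let $x''$ maximize $\Phi(y-f(\cdot))$ on $\mathcal X$, and write $z:=y-f(x'')$. Then $\Phi(z)\ge\Phi(y-y')\ge\delta>0$. Therefore $\min z\ge-2\delta$, and (2) gives $\|z\|\le4d\delta/h$.

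The coordinates of $z$ are not all equal. Otherwise $\Phi(z)>0$ would make them positive, contradicting $m_h(z)\le0$. Choose $j$ with $z_j>\min z$.

Now $\Phi$ is the minimum of the $2d$ affine functions $z_k+\alpha\bar z$ and $z_k+2\delta$, and those with $k=j$ are inactive at $z$. By Gordan's theorem, some convex combination of the active functions, composed with $y-f(\cdot)$, has zero derivative at $x''$ in every coordinate $i$ with $0<x''_i<1$. The linear part of this combination is $\nu+(\alpha'/d)1_d$, where $\nu\in\Delta$, $\nu_j=0$, and $0\le\alpha'\le\alpha$. Dividing by $1+\alpha'$ yields a multiplier with $\lambda_j\le\alpha/d\le\delta/h$. □

### 3.2 An Upper Bound on the Deterministic Term

Define

$$\omega_f(\alpha,h):=\operatorname{dist}(\mathcal W_\alpha(f),\mathcal W_{\alpha+h}(f)).$$

This quantity is nondecreasing in $h$, and $\operatorname{dist}(\mathcal P,\mathcal W_h(f))\le\omega_f(0,h)$. The compact-valued map $(f,\alpha)\mapsto\mathcal W_\alpha(f)$ has a closed graph and is locally bounded, so $\omega_f(\alpha,h)$ is Borel in $(f,\alpha)$. We bound it by comparing $f$ with a polynomial.

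**Lemma 2** Let $f,g$ be continuous with $\sup_x\|f(x)-g(x)\|\le\delta$. If $h\in(0,1]$ and $-1<\alpha\le1-h$, then

$$\operatorname{dist}(\mathcal W_{\alpha+h}(f),\mathcal W_\alpha(g))\le9d\delta/h.$$

*Proof.* Let $f(x)\in\mathcal W_{\alpha+h}(f)$. Among the points $x'$ with $m_\alpha(g(x)-g(x'))\ge0$, which include $x$, choose one minimizing the mean of $g(x')$. If $m_\alpha(g(x')-g(x''))>0$ for some $x''$, then $x''$ is admissible by superadditivity and has a smaller mean. Hence $g(x')\in\mathcal W_\alpha(g)$.

Put $z:=g(x)-g(x')$, so that $\bar z\ge0$. Since $m_{\alpha+h}$ is 2-Lipschitz,

$$h\bar z\le m_{\alpha+h}(z)\le m_{\alpha+h}(f(x)-f(x'))+4\delta\le4\delta.$$

Also $\min z\ge-\alpha\bar z\ge-\bar z$, so (1) gives $\|z\|\le2d\bar z\le8d\delta/h$. Thus $\|f(x)-g(x')\|\le\delta+8d\delta/h$. □

**Lemma 3** Let $p$ be a polynomial map of degree at most $n\ge2$, and let $D$ be the diameter of $p(\mathcal X)$. There is a $C$ depending only on $q$ and $d$ such that, for every $h>0$,

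$$\int_{-1}^\infty\omega_p(\alpha,h)\,d\alpha\le n^CDh.$$

*Proof.* Fix $h$. Let $y(\alpha)$ be the lexicographically smallest of the points in $\mathcal W_\alpha(p)$ farthest from $\mathcal W_{\alpha+h}(p)$. Since $y(\alpha+h)\in\mathcal W_{\alpha+h}(p)$,

$$\omega_p(\alpha,h)\le\|y(\alpha)-y(\alpha+h)\|\le\sum_{k=1}^d|y_k(\alpha)-y_k(\alpha+h)|.$$

For each $t$, the set $S_t:=\{\alpha>-1:y_k(\alpha)>t\}$ is defined by a first-order formula in polynomials of degree at most $n+1$. The numbers of variables and polynomials depend only on $q$ and $d$. By F.1, $S_t$ has at most $n^C$ components. Therefore the set of $\alpha>-1$ for which exactly one of $\alpha,\alpha+h$ lies in $S_t$ has measure at most $2n^Ch$. That set is empty for $t$ outside an interval of length $D$. Consequently,

$$\int_{-1}^\infty|y_k(\alpha)-y_k(\alpha+h)|\,d\alpha=\int_{\mathbb R}\int_{-1}^\infty|\mathbf 1_{S_t}(\alpha)-\mathbf 1_{S_t}(\alpha+h)|\,d\alpha\,dt\le2n^CDh.$$

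Sum over $k$ and enlarge $C$. □

**Proposition 1** Under Assumption 3, a.e. $f\in V^d$ satisfies $\omega_f(0,h)=O(h^{1-\eta})$ as $h\downarrow0$ for every $\eta>0$. If $V$ consists of polynomials, then a.e. $f$ satisfies $\omega_f(0,h)=O(h)$.

*Proof.* We first fix $f$ and prove the bounds for $\omega_f(\alpha,h)$ at a.e. $\alpha\in[0,1/2]$.

Let $\tau>0$. By F.2, for all small $h$ there is a polynomial map $p$ of degree at most $h^{-\tau}$ within $h^2$ of $f$. Apply the triangle inequality along the sets

$$\mathcal W_\alpha(f),\quad\mathcal W_{\alpha-h}(p),\quad\mathcal W_{\alpha+2h}(p),\quad\mathcal W_{\alpha+h}(f).$$

Lemma 2 bounds the first and last steps, so $\omega_f(\alpha,h)\le18dh+\omega_p(\alpha-h,3h)$. Given $\eta$, choose $\tau$ small enough that Lemma 3 yields

$$\int_0^{1/2}\omega_f(\alpha,h)\,d\alpha=O(h^{1-\eta/2}).$$

The set of $\alpha$ with $\omega_f(\alpha,h)>h^{1-\eta}$ thus has measure $O(h^{\eta/2})$, which is summable over dyadic $h$. The Borel–Cantelli lemma and monotonicity in $h$ give $\omega_f(\alpha,h)=O(h^{1-\eta})$ for a.e. $\alpha$, simultaneously for all rational $\eta>0$.

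If $f$ is polynomial, then $h\mapsto\omega_f(\alpha,h)/h$ is semialgebraic, so it has a limit in $[0,\infty]$ as $h\downarrow0$. By Lemma 3 and Fatou's lemma, this limit is finite for a.e. $\alpha$.

It remains to exchange "a.e. $\alpha$" for "a.e. $f$." Define $T_\alpha z:=z+\alpha\bar z1_d$. Since $m_h(T_\alpha z)=m_{\alpha+(1+\alpha)h}(z)$, we have $\mathcal W_h(T_\alpha f)=T_\alpha\mathcal W_{\alpha+(1+\alpha)h}(f)$ for $h\ge0$. Hence, for $\alpha\in[0,1/2]$,

$$\omega_{T_\alpha f}(0,h)\le2\omega_f(\alpha,2h).$$

Let $\mathcal B\subset V^d$ be the Borel set where the asserted bound fails. We have shown that $\{\alpha\in[0,1/2]:T_\alpha f\in\mathcal B\}$ is null for every $f$. By Fubini's theorem, $T_\alpha^{-1}\mathcal B$ is null for some $\alpha$. Since $T_\alpha$ is a linear automorphism of $V^d$, the set $\mathcal B$ is null. □

## 4 AN ALGORITHM THAT REFINES NEAR THE RIM

Fix a dyadic resolution $h\le1/(12q)$. For dyadic $b\in[h,1]$, set

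$$\delta_b:=3qb^2,\qquad s_b:=\frac{4\delta_b}{h},\qquad n_b:=\left\lceil\frac{8\sigma^2\Lambda}{b^4}\right\rceil,\qquad\text{where }\Lambda:=\log\frac{4d(q+1)}{\gamma h^{2q}}.$$

Note that $s_b\ge12b$.

To *sample* a cell $Q$ of side $b$, take $n_b$ new replications at $x_Q$ and at each of its $q$ adjacent corners. Let $\hat f_Q$ be the affine interpolant of the sample means. Call $Q$ *critical* if some $\lambda\in\Delta$ satisfies

$$|\lambda\cdot\partial_i\hat f_Q|\le2b\quad\text{for all }i\in I(Q).$$

Call $Q$ a *rim cell* if such a $\lambda$ can be chosen with $\min\lambda\le s_b$.

**Algorithm 1** Begin with the single cell $\mathcal X$.

1. *Refine.* For $b=1,1/2,\ldots,h$, sample all current cells of side $b$ and discard those that are not critical. If $b>h$, split a critical cell $Q$ into its $2^q$ children whenever some sampled rim cell $Q'$ of side $b$, possibly $Q$ itself, satisfies
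$$\|\hat f_Q(x_Q)-\hat f_{Q'}(x_{Q'})\|\le7ds_b.$$
Critical cells that are not split become *leaves*.

2. *Filter.* Let $Q$ be a leaf of side $b$, and let $x\in Q$. Accept $(Q,x)$ unless there are a leaf $Q'$ of side $b'$ and a point $x'\in Q'$ such that $u:=\hat f_Q(x)-\hat f_{Q'}(x')$ satisfies
$$\min u\ge-(\delta_b+\delta_{b'})\quad\text{and}\quad\bar u\ge13qh.\tag{3}$$

3. *Return.* Partition $\mathbb R^d$ into cubes of side $h$. For each cube containing $\hat f_Q(x)$ for some accepted pair, place one such $x$ in $\hat{\mathcal E}$. If no pair is accepted, return an arbitrary point.

The accepted pairs form a semialgebraic set, so the choices in Step 3 can be made by a fixed measurable rule.

### 4.1 An Upper Bound on the Hausdorff Distance

Let $\mathcal G$ be the event that every sample mean, in every sampled cell of side $b$, is within $b^2/2$ of the true value. There are at most $2h^{-q}$ possible cells. The sub-Gaussian tail bound and a union bound give

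$$\mathbb P(\mathcal G^c)\le2h^{-q}\,d(q+1)\,2e^{-\Lambda}=\gamma h^q.\tag{4}$$

An exact difference quotient along an edge of $Q$ is within $b$ of the corresponding partial derivative throughout $Q$. On $\mathcal G$, noise adds at most $b$. Integrating from $x_Q$, we obtain, for every sampled $Q$ and $x\in Q$,

$$\|\partial_i\hat f_Q-\partial_if(x)\|\le2b,\qquad\|\hat f_Q(x)-f(x)\|\le b^2/2+2qb^2\le\delta_b.\tag{5}$$

**Proposition 2** Let $f\in\mathcal F$. On $\mathcal G$,

$$\operatorname{dist}(f(\hat{\mathcal E}),\mathcal P)\le14dqh,\qquad\operatorname{dist}(\mathcal W_h(f),f(\hat{\mathcal E}))\le2h.$$

In particular, $\mathbb H(\mathcal P,f(\hat{\mathcal E}))\le14dqh+\omega_f(0,h)$.

*Proof.* By (5), a sampled cell containing a point with a multiplier is critical. Thus every efficient point lies in a leaf.

Every leaf of side $b$ has $\delta_b\le h/4$. For $b=h$, this follows from $h\le1/(12q)$. For $b>h$, the leaf is critical but is not a rim cell, which forces $s_b<1$.

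*False inclusion.* Let $(Q,x)$ be accepted. Choose an efficient $x'$ with $z:=f(x)-f(x')\geqq0$, and a leaf $Q'$ containing $x'$. By (5), the first condition in (3) holds, so the second fails. Hence $\bar z<13qh+h/2$, and $\|z\|\le d\bar z\le14dqh$.

*False exclusion.* Let $y=f(x)\in\mathcal W_h(f)$, and let $Q$ be a leaf containing the efficient point $x$. It suffices to show that $(Q,x)$ is accepted, because Step 3 then returns a point whose image is within $h+h/2$ of $y$.

Suppose instead that $(Q',x')$ satisfies (3). Let $Q_0$ be the larger of $Q$ and $Q'$, and let $b$ be its side. By (5), the vector $z:=y-f(x')$ satisfies

$$\min z\ge-4\delta_b,\qquad\bar z>12qh.$$

Since $m_h(z)\le0$, we have $12qh^2<h\bar z\le4\delta_b=12qb^2$. Therefore $b>h$.

Apply Lemma 1 with $\delta=4\delta_b$. It gives a point $x''$ with a multiplier satisfying $\min\lambda\le s_b$, such that $f(x'')$ is within $6ds_b$ of both $f(x)$ and $f(x')$. Every sampled cell of side at least $b$ that contains $x''$ is a rim cell, and so is split. By induction, a rim cell $Q''\ni x''$ of side $b$ is sampled. Then

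$$\|\hat f_{Q_0}(x_{Q_0})-\hat f_{Q''}(x_{Q''})\|\le6ds_b+2b+b^2\le7ds_b.$$

Thus $Q_0$ is split, contradicting that it is a leaf. □

### 4.2 An Upper Bound on the Budget

The splitting rule uses distance in the objective space. It may therefore split cells far from every rim cell in the decision space. The next lemma shows that such cells are few on average.

For dyadic $s$, fix an $s$-net $\mathcal N_s$ of $\{\mu\in\Delta:\min\mu=0\}$ in the $L_1$-norm, with $|\mathcal N_s|\le Cs^{-(d-2)}$. For dyadic $b\le s$, let $K_f(b,s)$ count the triples $(Q,R,\mu)$, with $Q$ a cell of side $b$, $R$ a cell of side $s$, and $\mu\in\mathcal N_s$, that satisfy

$$\exists\lambda\in\Delta:\quad|\lambda\cdot\partial_if(x_Q)|\le4b\quad\text{for all }i\in I(Q),\tag{6}$$

$$|\mu\cdot\partial_if(x_R)|\le8s\quad\text{for all }i\in I(R),\tag{7}$$

$$\|f(x_Q)-f(x_R)\|\le8ds.\tag{8}$$

**Lemma 4** Let $L(g)<\infty$ and $f_k(x)=g_k(x)+a_k\cdot x+\frac12x^\top S_kx$. Suppose the entries of the vectors $a_k$ and the upper-triangular entries of the symmetric matrices $S_k$ are independent and uniform on $[-1,1]$. Then

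$$\mathrm E[K_f(b,s)]\le Cs\,b^{-(d-1)}\log(2/b),$$

where $C$ depends only on $q$, $d$, and $L(g)$.

*Proof.* Fix a triple and write $x=x_Q$, $x'=x_R$, $n=|I(Q)|$, $n'=|I(R)|$, and $\rho=\|x-x'\|$. Relabel the objectives so that $\mu_1\ge1/d$. If $\rho=0$, then conditioning on everything except $a_1$ shows that (7) has probability at most $Cs^{n'}$.

Otherwise $\rho\ge b$, and we claim that

$$\mathbb P\{(6),(7),(8)\}\le Cs^{n'}(s/\rho)^{d-1}(b/\rho)^{n-d+1}=Cs^{n'}(s/b)^{d-1}(b/\rho)^n.\tag{9}$$

Let $v:=(x-x')/\rho$, and define the $d\times q$ matrices

$$J:=Df(x'),\qquad U:=(Df(x)-Df(x'))/\rho,$$

with rows $J_k$ and $U_k$. The pair $(J,U)$ is bounded by a constant. It also has a density bounded by a constant. To see this, choose $j$ with $|v_j|=1$. Given the entries of $S_k$ outside row and column $j$, the map from column $j$ to $S_kv$ is affine with determinant $\pm1$. The row $U_k$ is a deterministic translate of $S_kv$, and given $S_k$, the row $J_k$ is a translate of $a_k$.

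Change variables from $(J,U)$ to $(Z,Y)$ by

$$Z_1:=\sum_{k=1}^d\mu_kJ_k,\qquad Y_1:=U_1+\sum_{k\ge2}\frac{\mu_k}{2\mu_1}U_k,$$

$$Z_k:=J_k+\tfrac\rho2U_k,\qquad Y_k:=\tfrac12U_k\qquad(k\ge2).$$

This linear map and its inverse have bounded norms, so $(Z,Y)$ also has bounded support and bounded density. Substitution gives

$$Df(x)=M(Z)+\rho Y\tag{10}$$

for a linear map $M$. It suffices to bound the Lebesgue measure of the event within a bounded box.

Condition (7) confines $n'$ entries of $Z_1$ to intervals of length $16s$. The trapezoid rule is exact for the derivative of a quadratic, so for $k\ge2$,

$$f_k(x)-f_k(x')=\rho Z_k\cdot v+c_k$$

with $c_k$ deterministic. Thus (8) confines each of $Z_2,\ldots,Z_d$ to a slab of width at most $Cs/\rho$. The admissible $Z$ therefore have measure at most $Cs^{n'}(s/\rho)^{d-1}$.

Now fix $Z$, and restrict all rows to the $n$ columns in $I(Q)$. In (6), some $\lambda_k\ge1/d$. Row $k$ of $Df(x)$ is then within $4db$ of the span of the other rows. By (10), when the other rows of $Y$ are fixed, $Y_k$ lies within $4db/\rho$ of an affine subspace of dimension at most $d-1$. Summing over $k$, the admissible $Y$ have measure at most $C(b/\rho)^{n-d+1}$. This bound is trivial when $n\le d-1$. Fubini's theorem proves (9).

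Finally, we sum over triples. A cell has at most two possible positions in each coordinate outside $I(Q)$. Hence, for fixed $R$ and dyadic $r\in[b,1]$, at most $C(r/b)^n$ cells have $|I(Q)|=n$ and $r\le\rho<2r$. Summing (9) over $n$ and $r$, and adding the one cell with $\rho=0$, gives at most

$$Cs^{n'}(s/b)^{d-1}\log(2/b).$$

There are at most $Cs^{-n'}$ cells $R$ with $|I(R)|=n'$ and at most $Cs^{-(d-2)}$ choices of $\mu$. The result follows. □

Combining the preceding results, we obtain the upper bound.

**Theorem 1** Let Assumptions 2 and 3 hold. Algorithm 1 is $(14dqh,\gamma)$-sound. For a.e. $f\in V^d\cap\mathcal F$ and every $\eta>0$, there is a $C$ such that, for all dyadic $h\le1/(12q)$ and all $\gamma$,

$$\mathbb P_f\{\mathbb H(\mathcal P,f(\hat{\mathcal E}))\le Ch^{1-\eta}\}\ge1-\gamma,$$

$$\mathrm E_f[N]\le Ch^{-(d+2)}\log^3(1/h)\log(1/(\gamma h)).$$

If $V$ consists of polynomials, the statement also holds with $\eta=0$.

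*Proof.* Soundness and the error bound follow from (4) and Propositions 1 and 2.

For the budget, let $s=s(b)$ be the smallest dyadic number at least $\min\{1,s_b\}$. Then $b\le s\le24qb^2/h$. We claim that on $\mathcal G$, at most $K_f(b,s)$ cells of side $b$ are split.

Let $Q$ be split because of a rim cell $Q'$ with weight vector $\lambda'$. Since $Q$ is critical, (5) gives (6). Let $R$ be the cell of side $s$ containing $Q'$. Since $\min\lambda'\le s$, some $\mu\in\mathcal N_s$ has $\|\mu-\lambda'\|_1\le3s$. For $i\in I(R)\subseteq I(Q')$,

$$|\mu\cdot\partial_if(x_R)|\le4b+s+3s\le8s.$$

Also, $\|f(x_Q)-f(x_R)\|\le7ds_b+b^2+s\le8ds$ when $s_b\le1$. When $s_b>1$, we have $s=1$, and (8) follows from $L(f)\le1$. This proves the claim.

Every sampled cell other than $\mathcal X$ is a child of a split cell. Thus on $\mathcal G$,

$$N\le C\Lambda(1+\Gamma_f(h)),\qquad\Gamma_f(h):=\sum_{\text{dyadic }b>h}b^{-4}K_f(b,s(b)).$$

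Under the random perturbation of Lemma 4,

$$\mathrm E[\Gamma_f(h)]\le Ch^{-1}\log(1/h)\sum_{\text{dyadic }b>h}b^{-(d+1)}\le Ch^{-(d+2)}\log(1/h).$$

By Markov's inequality and the Borel–Cantelli lemma along dyadic $h$, almost surely $\Gamma_f(h)=O(h^{-(d+2)}\log^3(1/h))$. This holds for every $g\in V^d$, and the perturbations belong to $V^d$. By Fubini's theorem, the same bound holds for a.e. $f\in V^d$.

Regardless of $\mathcal G$, we have $N\le C\Lambda h^{-(q+4)}$. By (4), the event $\mathcal G^c$ contributes at most $C\Lambda h^{-4}\le C\Lambda h^{-(d+2)}$ to $\mathrm E_f[N]$. □

## 5 LOWER BOUNDS AND THE OPTIMAL EXPONENT

### 5.1 A Lower Bound on the Budget

A piece of the rim emanates from the minimizer of a single objective. We show that a sound algorithm must sample heavily all along this piece.

**Lemma 5** Under Assumption 3, a.e. $f$ satisfying Assumption 4 has the following property after relabeling the objectives. The function $f_1$ has a unique global minimizer $x_0$, this point is interior, $\nabla^2f_1(x_0)$ is positive definite, and $\nabla f_2(x_0),\ldots,\nabla f_d(x_0)$ are linearly independent.

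*Proof.* Consider $f_1(x)-a\cdot x$. Each of its global minimizers is a subgradient of the convex function $a\mapsto\max_x\{a\cdot x-f_1(x)\}$. The minimizer is therefore unique for a.e. $a$. Sard's theorem, applied to $\nabla f_1$, shows that for a.e. $a$, all interior critical points have nonsingular Hessians.

With $f_1$ and $x_0$ fixed, the linear map from $(f_2,\ldots,f_d)\in V^{d-1}$ to their gradients at $x_0$ is surjective. Since $q\ge d-1$, these gradients are independent outside a null set. Apply Fubini's theorem, and repeat for each labeling. □

**Proposition 3** Let $f$ be smooth with $L(f)<1$, and suppose it has the property in Lemma 5. There are $c,\varepsilon_0>0$ such that, under the Gaussian oracle and for $\varepsilon<\varepsilon_0$, every algorithm that is $(\varepsilon,\gamma)$-sound and $(\varepsilon,\gamma)$-accurate on $f$ satisfies

$$\mathrm E_f[N]\ge c\sigma^2\varepsilon^{-(d+2)}\log(1/\gamma).$$

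*Proof.* Write $f_-:=(f_2,\ldots,f_d)$ and $w=(w_2,\ldots,w_d)$, and define

$$\Psi(x,w):=\Big(\nabla f_1(x)+\sum_{k\ge2}w_k\nabla f_k(x),\ f_-(x)\Big).$$

Let $H:=\nabla^2f_1(x_0)$ and $G:=Df_-(x_0)$. The derivative of $\Psi$ at $(x_0,0)$ is $\begin{pmatrix}H&G^\top\\G&0\end{pmatrix}$, which is invertible because $H$ is positive definite and $G$ has full row rank. Hence there are $r,\kappa>0$, with $B(x_0,r)\subset\operatorname{int}(\mathcal X)$, such that on $B(x_0,r)\times B(0,r)$,

$$\|(x,w)-(x',w')\|\le\kappa\|\Psi(x,w)-\Psi(x',w')\|.\tag{11}$$

Shrinking $r$, we also have a $c_0>0$ such that

$$\Big\|\sum_{k\ge2}\nu_k\nabla f_k(x)\Big\|\ge c_0\|\nu\|\quad\text{for all }x\in B(x_0,r),\ \nu\in\mathbb R^{d-1}.\tag{12}$$

As $w\to0$, the global minimizers of $f_1+w\cdot f_-$ converge to $x_0$. By the implicit function theorem, the minimizer $x(w)$ is unique and smooth for small $w$. Its derivative $-H^{-1}G^\top$ at zero is injective, so

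$$\|x(w)-x(w')\|\ge c\|w-w'\|\quad\text{for small }w,w'.\tag{13}$$

For small $w\geqq0$, uniqueness implies that $x(w)$ is efficient. Let $\Omega:=[0,r_0]^{d-2}\times\{0\}$, with $r_0>0$ to be chosen.

*An alternative problem.* Fix $w\in\Omega$ and put $x^*:=x(w)$. Let $\chi$ be a smooth function equal to one on $B(0,1/2)$ and zero outside $B(0,1)$. With $b:=M\varepsilon\le1$, define

$$\varphi(x):=ab\,\chi\Big(\frac{x-x^*}{b}\Big)\big(f_d(x)-f_d(x^*)\big),\qquad g:=(f_1+\varphi,f_2,\ldots,f_d).$$

For a constant $C_1$ independent of $a$, $b$, and $w$,

$$|\varphi|\le C_1ab^2,\qquad\|\nabla\varphi\|\le C_1ab,\qquad L(\varphi)\le C_1a.$$

Choose $a>0$ so that $L(f)+C_1a\le1$ and $\kappa C_1a<1/2$. Then $g\in\mathcal F$. Next choose an integer $M>\max\{8\kappa,4\kappa/a\}$.

We claim that, for small enough $r_0$ and $\varepsilon_0$,

$$\text{no efficient point }x\text{ of }g\text{ satisfies }\|f(x)-f(x^*)\|\le4\varepsilon.\tag{14}$$

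Suppose $x$ is such a point. Then $f_1(x)\le f_1(x^*)+4\varepsilon$. Because $x_0$ is the unique minimizer, small $r_0$ and $\varepsilon_0$ ensure that $x,x^*\in B(x_0,r)$, $\|w\|\le r$, $ab\le r/2$, and $\|\nabla g_1(x)\|\le c_0r/2$.

Let $\lambda$ be a multiplier for $g$ at $x$. By (12), $\lambda_1>0$, and $w':=(\lambda_2,\ldots,\lambda_d)/\lambda_1\geqq0$ satisfies $\|w'\|\le r/2$. We have

$$\Psi(x,w')=(-\nabla\varphi(x),f_-(x)),\qquad\Psi(x^*,w)=(0,f_-(x^*)).$$

Thus (11) gives $\|x-x^*\|\le\kappa\max\{C_1ab,4\varepsilon\}<b/2$. In this region, $\nabla\varphi(x)=ab\nabla f_d(x)$.

Let $w''$ be $w'$ with $ab$ added to its last coordinate. Then $\Psi(x,w'')=(0,f_-(x))$. Since $w_d=0$, a second application of (11) gives

$$ab\le\|w''-w\|\le4\kappa\varepsilon.$$

This contradicts the choice of $M$ and proves (14).

*Distinguishing the problems.* Let $\mathcal A$ be the event that some $\hat x\in\hat{\mathcal E}$ has $\|f(\hat x)-f(x^*)\|\le\varepsilon$. Accuracy gives $\mathbb P_f(\mathcal A)\ge3/4$.

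Suppose $\mathcal A$ occurs and $\operatorname{dist}(g(\hat{\mathcal E}),\mathcal P(g))\le\varepsilon$. Then some efficient point $x$ of $g$ has $\|g(x)-g(\hat x)\|<2\varepsilon$. For small $\varepsilon$, this gives $\|f(x)-f(x^*)\|\le3\varepsilon+2C_1ab^2\le4\varepsilon$, contradicting (14). Soundness therefore gives $\mathbb P_g(\mathcal A)\le\gamma$.

The two problems agree outside $B(x^*,b)$ and differ by at most $C_1ab^2$ inside it. By F.3,

$$\mathrm E_f\big[\#\{j\le N:X_j\in B(x(w),M\varepsilon)\}\big]\ge c\sigma^2\varepsilon^{-4}\log(1/\gamma).\tag{15}$$

By (13), we can choose at least $c\varepsilon^{-(d-2)}$ points $w\in\Omega$ for which these balls are disjoint. Summing (15) completes the proof. □

### 5.2 The Optimal Exponent

Under the Gaussian oracle, let $N^*(f,\varepsilon,\gamma)$ be the infimum of $\mathrm E_f[N]$ over all algorithms that are $(\varepsilon,\gamma)$-sound and $(\varepsilon,\gamma)$-accurate on $f$. Theorem 1 and Proposition 3 together give our main result.

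**Theorem 2** Let Assumption 3 hold. For a.e. $f\in V^d\cap\mathcal F$ satisfying Assumption 4, and for every $\gamma\in(0,1/4]$,

$$\lim_{\varepsilon\downarrow0}\frac{\log N^*(f,\varepsilon,\gamma)}{\log(1/\varepsilon)}=d+2.$$

If $V$ consists of polynomials, then for a.e. such $f$, all small $\varepsilon$, and all $\gamma$,

$$c\,\varepsilon^{-(d+2)}\log\frac1\gamma\ \le\ N^*(f,\varepsilon,\gamma)\ \le\ C\,\varepsilon^{-(d+2)}\log^3\!\Big(\frac1\varepsilon\Big)\log\frac1{\gamma\varepsilon}.$$

*Proof.* Since $L$ is a seminorm, $\{f\in V^d:L(f)=1\}$ is null. The lower bounds then follow from Lemma 5 and Proposition 3.

For the upper bound, fix $\tau>0$ and run Algorithm 1 with the largest dyadic $h\le\varepsilon^{1+\tau}$. Choose $\eta>0$ with $(1+\tau)(1-\eta)>1$. By Theorem 1, the algorithm is sound and accurate for all small $\varepsilon$, with budget exponent at most $(d+2)(1+\tau)$. Let $\tau\downarrow0$. In the polynomial case, take $h$ to be the largest dyadic number below a sufficiently small multiple of $\varepsilon$. □

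An algorithm is *nonadaptive* if its sampling points and replication counts, which may be random, are chosen before any observation is made.

**Corollary 1** Let Assumption 3 hold, fix $\gamma$, and use the Gaussian oracle. For each $\varepsilon$, let $A_\varepsilon$ be a nonadaptive $(\varepsilon,\gamma)$-sound algorithm with expected budget $N(\varepsilon)$.

1. If $\liminf_{\varepsilon\downarrow0}\varepsilon^{q+4}N(\varepsilon)=0$, then for a.e. $f\in V^d\cap\mathcal F$ satisfying Assumption 4, there are arbitrarily small $\varepsilon$ for which $A_\varepsilon$ is not $(\varepsilon,\gamma)$-accurate on $f$.
2. For each $\eta>0$, there is such a family with $N(\varepsilon)=O(\varepsilon^{-(q+4)-\eta})$ that, for a.e. $f\in V^d\cap\mathcal F$, is $(\varepsilon,\gamma)$-accurate on $f$ for all small $\varepsilon$.

*Proof.* For Part 1, let $\nu_\varepsilon(\mathcal S)$ be the expected number of replications in $\mathcal S$, which does not depend on $f$. Then

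$$\int_{\mathcal X}\varepsilon^4\nu_\varepsilon(B(x,M\varepsilon))\,dx\le(2M)^q\varepsilon^{q+4}N(\varepsilon).$$

By Fatou's lemma, there is a Borel null set $\mathcal Z$ outside which $\liminf_{\varepsilon\downarrow0}\varepsilon^4\nu_\varepsilon(B(x,M\varepsilon))=0$ for every integer $M$. By (15) with $w=0$, accuracy for all small $\varepsilon$ forces $x_0\in\mathcal Z$. For fixed $f_1$, the vectors $a$ for which $f_1(x)-a\cdot x$ has a critical point in $\mathcal Z$ lie in the null set $\nabla f_1(\mathcal Z)$. Fubini's theorem proves Part 1.

For Part 2, sample every cell of side at least $h$ in advance, at cost $O(\Lambda h^{-(q+4)})$. Run Algorithm 1 on these data, with $h$ as in the proof of Theorem 2. □

**Remark** The exceptional null set in Theorem 2 cannot be removed. Up to a common scale factor, let $f_1(x)=(x_1-1/2)^{2m}$ and $f_k(x)=-x_1$ for $k\ge2$. Subtracting $2m(3\varepsilon)^{2m-1}x_1$ from $f_1$ changes the efficient set from $\{x_1\ge1/2\}$ to $\{x_1\ge1/2+3\varepsilon\}$. Accuracy on the first problem requires returning a point with $x_1\le1/2+\varepsilon$, and soundness on the second forbids it. By F.3, $N^*\ge c\varepsilon^{-(4m-2)}$, and $m$ is arbitrary.

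## 6 CONCLUDING REMARKS

Although the Hausdorff distance admits no uniform rate, its budget exponent is at most $d+2$ on almost every smooth problem. Under Assumption 4 and Gaussian noise, it is exactly $d+2$. The cost is set by the rim of the Pareto set, and locating the rim sequentially removes the decision dimension from the exponent.

The results have three limitations. First, the constants depend on the problem and may grow rapidly with $q$ and $d$, and we count replications rather than computation. Second, the lower bound concerns independent noisy function values and algorithms that are sound under a Lipschitz-gradient bound. Gradient estimates, common random numbers, or known bounds on higher derivatives may permit smaller budgets. Third, we do not claim that $d+2$ is optimal when Assumption 4 fails.
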